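# Recovering the conditional extreme-value index under dependent right-censoring from a crossing of the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimators of a conditional extreme-value index under random right-censoring assume that the response and the censoring time are independent given the covariate. Without this assumption, the distribution of the response is in general not identifiable. We show that the dependence can be recovered when the two variables are tail dependent and their conditional indices cross transversally as the covariate varies. Under a first-order tail condition holding smoothly in the covariate, the data determine the tail copula at the crossing, up to a rescaling of its arguments. If the copula does not depend on the covariate, the whole conditional distribution is identified within a nonparametric class of extreme-value copulas, and within the Clayton and Student families. No parametric margin, regression structure or exclusion restriction is needed. A similar crossing identifies Gaussian copulas with positive correlation. Under second-order conditions, and for a covariate-free tail copula whose cross-ratio is smooth and larger than one, we estimate the tail copula, the conditional index and extreme quantiles at a polynomial rate, even where the tail is completely censored. If the cross-ratio is analytic, the rate for the index is, up to logarithms, the minimax rate for a known copula.

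**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62H05, 62N01, 62N02.

**Keywords:** Extreme-value index, random covariate, dependent censoring, tail copula, identifiability, minimax rate.

## 1 Introduction

Many questions in medicine, reliability and insurance concern exceptionally long durations. The right tail of a duration $Y$ is summarized by its extreme-value index, which is positive for heavy tails and negative for short ones. In follow-up studies, one only records the minimum $T$ of $Y$ and a censoring time $C$, together with the indicator $\delta$ of the event $Y\le C$.

Estimators of the index from such data are due to Beirlant et al. [2] and Einmahl et al. [10]. Given a covariate $X=x$, the target becomes the conditional index $\gamma_Y(x)$. Ndao et al. [13] treated heavy tails and Stupfler [18] treated the three domains of attraction; see also Bladt and Øhlenschlæger [4]. These papers assume that $Y$ and $C$ are independent given $X$.

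This assumption fails when an unrecorded frailty drives both death and withdrawal. Stupfler [19] studied the consequences for extreme-value copulas, without covariates. When $Y$ has the heavier tail, the proportion of uncensored extremes can tend to zero, and the usual estimators break down. The underlying obstacle is the theorem of Tsiatis [21], by which the law of $(T,\delta)$ does not determine the dependence between $Y$ and $C$.

Known remedies impose structure. Zheng and Klein [22] and Rivest and Wells [16] assume that the copula is known. Heckman and Honoré [12] and Abbring and van den Berg [1] use covariates acting through proportional hazards. Czado and Van Keilegom [7] identify a parametric copula with parametric margins, and ask whether identifiability survives with semiparametric or nonparametric margins. Deresa and Van Keilegom [8] allow a Cox model for $Y$. The closest results with nonparametric margins that we know of rely on exclusion restrictions. Shih, Lo and Wilke [17] identify ratios of covariate effects, and Tedesco [20] identifies an Archimedean copula and both margins from a covariate affecting $C$ only.

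Our aim is to show that the conditional extreme-value model of [18] contains its own source of identification. Suppose that the conditional indices of $Y$ and $C$ cross at $x_0$. At a high level, the ratio of the two survival functions then runs through $(0,\infty)$ while $x$ moves in a shrinking neighborhood of $x_0$. Under tail dependence, the log-survival function of $T$ develops a kink in $x$, which smooth margins cannot produce. The way in which this kink is rounded reveals the tail copula. The covariate may affect both variables, and the margins are restricted only through their regularity and their behavior at infinity. The argument is related in spirit to identification at a boundary [12] and to regression kink designs [6].

Section 2 describes the model and Section 3 defines the estimators. Section 4 states the results on identifiability and rates of convergence. Section 5 gives examples, and Section 6 contains the proofs. The paper is theoretical and includes no numerical study.

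## 2 Framework

We observe $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$, $\delta=\mathbb I_{\{Y\le C\}}$ and $X$ has a positive density on $E=[0,1]^d$.

Applying one increasing transformation to both $Y$ and $C$ loses no information. We choose a transformation onto $\mathbb R$ which, near the right endpoint, equals

- $\log t$ in the Fréchet domain;
- $-\log(t^*(x)-t)$ in the Weibull domain, where $t^*(x)$ is the common endpoint required in [18];
- $t^k$ for tails of the form $\exp(-a(x)t^k(1+o(1)))$ in the Gumbel domain.

This transformation is regarded as given, and from now on $Y$ and $C$ denote the transformed variables. Their conditional survival functions are written $e^{-L_Y(s|x)}$ and $e^{-L_C(s|x)}$. The functions $L_Y,L_C$ and their derivatives $\dot L_Y,\dot L_C$ in $s$ are assumed positive and jointly continuous. Our first-order condition is of von Mises type:

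**(M1)** As $s\to\infty$, $\dot L_Y(s|x)\to a(x)>0$ and $\dot L_C(s|x)\to b(x)>0$, uniformly on $E$.

Thus $(\gamma_Y,\gamma_C)=(1/a,1/b)$ in the Fréchet domain and $(-1/a,-1/b)$ in the Weibull domain. The next condition is a differentiable counterpart, for the margins, of the Hölder conditions (4) and (5) in [18].

**(M2)** $L_Y$ and $L_C$ are continuously differentiable in $x$, and $s^{-1}\nabla_xL_Y$ and $s^{-1}\nabla_xL_C$ converge uniformly on $E$ as $s\to\infty$.

The limits are necessarily $\nabla a$ and $\nabla b$. Neither condition involves a rate of convergence.

Let $K_x$ be the survival copula of $(Y,C)$ given $X=x$, assumed continuously differentiable on $(0,1)^2$. Put $u=e^{-L_Y(s|x)}$ and $v=e^{-L_C(s|x)}$. The conditional survival function $S=e^{-L_T}$ of $T$ and the subdensities $f_j$ of $T$ on $\{\delta=j\}$ are

$$S=K_x(u,v),\qquad f_1=\dot L_Y\,u\,\partial_1K_x(u,v),\qquad f_0=\dot L_C\,v\,\partial_2K_x(u,v).\tag{1}$$

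A *model* is a triple $(L_Y,L_C,K)$. Two models are *equivalent* if they give the same law of $(T,\delta)$ for every $x$. When the copulas are continuous in $x$, this just means that they give the same law of $(X,T,\delta)$. Objects attached to a second model carry a tilde.

Tail dependence and crossing at an interior point $x_0$ of $E$ are expressed as follows.

**(D)** For all $u,v>0$, $K_x(wu,wv)/w\to R(u,v)$ as $(w,x)\to(0,x_0)$, and $R(1,1)>0$.

**(C)** $a(x_0)=b(x_0)$ and $\nabla a(x_0)\ne\nabla b(x_0)$.

The existence of a point satisfying (C) is stable under small $C^1$ perturbations of $a$ and $b$.

The *tail copula* $R$ is nondecreasing in each argument, homogeneous of degree one, and satisfies $R(1,1)(u\wedge v)\le R(u,v)\le u\wedge v$. Set $\Phi(r)=-\log R(e^{-r},1)$. Then $\Phi$ is nondecreasing and $\Phi(r)-r$ is nonincreasing, so $\Phi$ is Lipschitz. Moreover, with $r_+=r\vee0$,

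$$0\le\Phi(r)-r_+\le-\log R(1,1).\tag{2}$$

We shall refer to the Clayton, or gamma frailty, copulas $K(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$, $\theta>0$, for which $R(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$. We also recall that $(Y,C)$ has an extreme-value copula when

$$K(u,v)=u+v-1+(1-u)(1-v)\exp R\big(-\log(1-u),-\log(1-v)\big).\tag{3}$$

## 3 The estimators

We first parametrize tail copulas by a function. For a Lipschitz function $\theta:[0,1]\to(0,\infty)$, let

$$\Lambda_Y(q;\theta)=\int_q^1\frac{dp}{p\,\theta(p)},\qquad \Lambda_C(q;\theta)=\int_0^q\frac{dp}{(1-p)\,\theta(p)}.$$

Let $R_\theta$ be the function, homogeneous of degree one, which equals 1 on the curve $q\mapsto(e^{\Lambda_Y},e^{\Lambda_C})$. Its function $\Phi$ satisfies $\Phi(\Lambda_C-\Lambda_Y)=\Lambda_C$. Hence $\pi=\Phi'$ satisfies

$$\pi\big(\Lambda_C(q;\theta)-\Lambda_Y(q;\theta)\big)=q,\qquad \pi'=\theta(\pi)\,\pi(1-\pi).\tag{4}$$

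With $r=\log(v/u)$, we have $u\,\partial_1R_\theta=\pi(r)R_\theta$ and $v\,\partial_2R_\theta=(1-\pi(r))R_\theta$. The cross-ratio of Oakes [15], $R\,\partial_{12}R/(\partial_1R\,\partial_2R)$, equals $1+\theta(\pi(r))$. Constant functions $\theta$ give the Clayton tail copulas.

This suggests an approximate law for the excesses of $T$ over a high threshold. For $\xi=(a,b,q)$, let $Q$ solve

$$Q'=(a-b)\,\theta(Q)\,Q(1-Q),\qquad Q(0)=q.$$

Take $\lambda_1=aQ$ and $\lambda_0=b(1-Q)$ as the hazard rates of uncensored and censored excesses, and define

$$G_j(z;\xi,\theta)=\int_0^z\lambda_j(y)\exp\Big(-\int_0^y(\lambda_0+\lambda_1)\Big)dy,\qquad 0\le z\le1.$$

Writing $g=\lambda_1'(0)/\lambda_1(0)=(a-b)\theta(q)(1-q)$, we get

$$a=\lambda_0(0)+\lambda_1(0)+\frac{g}{\theta(q)}.\tag{5}$$

Covariate values near the crossing will determine $\theta$, and (5) will then determine $a$ everywhere.

Choose a threshold $s$ and partition $E$ into cubes of side $h$. For a cube $I$, let $\widehat S_I$ be the proportion of the observations with $X_i\in I$ for which $T_i>s$, and let

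$$\widehat G_{j,I}(z)=\frac{\#\{i:X_i\in I,\ s<T_i\le s+z,\ \delta_i=j\}}{\#\{i:X_i\in I,\ T_i>s\}}.$$

Denote by $\|\cdot\|$ the supremum norm on $[0,1]$. Given a class of functions $\Theta$ and a constant $M\ge1$, we choose $\widehat\theta\in\Theta$ and $\widehat\xi_I=(\widehat a_I,\widehat b_I,\widehat q_I)\in[1/M,M]^2\times(0,1)$ so as to minimize, to within $1/n$, the quantity $\max_I\Delta_I(\xi_I,\theta)$, where

$$\Delta_I(\xi,\theta)=\|\widehat G_{0,I}-G_0(\cdot\,;\xi,\theta)\|+\frac{\|\widehat G_{1,I}-G_1(\cdot\,;\xi,\theta)\|}{\widehat G_{1,I}(1)}.$$

Searching a countable dense set makes this choice measurable. If a denominator vanishes, the estimators are defined arbitrarily. For $x\in I$ and $y\ge s$, we set

$$\widehat a(x)=\widehat a_I,\qquad \widehat L_Y(y|x)=-\log\widehat S_I-\Lambda_Y(\widehat q_I;\widehat\theta)+\widehat a_I\,(y-s).$$

The conditional extreme-value index is estimated by $1/\widehat a(x)$ in the Fréchet domain and by $-1/\widehat a(x)$ in the Weibull domain. Extreme quantiles are estimated by inverting the affine function $\widehat L_Y(\cdot|x)$.

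## 4 Main results

### 4.1 Identifiability

In our first result, the copula belongs to no specified family and may depend on the covariate.

**Theorem 1.** *Assume that a model satisfies (M1), (M2), (D) and (C). Consider an equivalent model satisfying (M1), (M2) and (D). Then it also satisfies (C), and there are constants $c_1,c_2>0$ such that*

$$\widetilde R(u,v)=R(c_1u,c_2v)\qquad\text{for all }u,v>0.$$

*Furthermore, no model satisfying (M1) in which $Y$ and $C$ are conditionally independent is equivalent to the first model.*

If the copula does not vary with $x$, the information gained at the crossing applies to all covariate values.

**Corollary 1.** *In the setting of Theorem 1, assume that neither copula depends on $x$. The two models coincide in each of the following cases:*

1. *both copulas have the form (3), with a continuously differentiable tail copula such that $R(u,v)<u\wedge v$ and $R(1,\infty)=R(\infty,1)=1$;*
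2. *both are Clayton copulas;*
3. *both are Student copulas, with unknown correlation and degrees of freedom.*

*If both copulas are Archimedean, with unknown continuously differentiable generators that are regularly varying at $0$ with finite negative indices, then $\widetilde a=a$ and $\widetilde b=b$ on $E$.*

The first class is infinite-dimensional, and contains the nondegenerate logistic, Galambos and Hüsler–Reiss copulas. In that case, the copula and both conditional margins are nonparametric, and all three are identified in their entirety.

Gaussian copulas do not satisfy (D), but a related argument applies. For a correlation $\rho>0$, the proportion of uncensored extremes tends to zero where $a<\rho^2b$. The relevant crossing is that of the boundary of this region.

**Theorem 2.** *Consider two equivalent models satisfying (M1) and (M2), whose copulas are Gaussian with constant correlations $\rho\in(0,1)$ and $\widetilde\rho\in(-1,1)$. If $a-\rho^2b$ vanishes with nonzero gradient at an interior point of $E$, then the two models coincide.*

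### 4.2 Rates of convergence

Rates require second-order conditions. Fix $M,M'\ge1$, $\alpha\in(0,1]$ and $\tau,\kappa>0$. We consider two kinds of classes of functions $\theta:[0,1]\to[1/M,M]$:

- $\Theta_m$, for an integer $m\ge1$, consists of those for which $\theta^{(m-1)}$ is $M'$-Lipschitz;
- $\Theta_\infty$ consists of those having a holomorphic extension, bounded by $M'$, to the complex $1/M'$-neighborhood of $[0,1]$.

For $1\le m\le\infty$, let $\mathcal P_m(M)$ be the set of models satisfying the following conditions.

**(A1)** The density of $X$ and the functions $a,b$ take values in $[1/M,M]$. For $y\ge0$,
$$|\dot L_Y(y|x)-a(x)|\vee|\dot L_C(y|x)-b(x)|\le Me^{-\tau y}.$$
The functions $a$, $b$, $A=\lim_{y\to\infty}(L_Y-ay)$ and $B=\lim_{y\to\infty}(L_C-by)$ are bounded by $M$ and are $\alpha$-Hölder with constant $M$.

**(A2)** For some $\theta\in\Theta_m$, all $x\in E$, all $y\ge M$ and $j=1,2$, we have $|\partial_jK_x/\partial_jR_\theta-1|\le Me^{-\tau y}$ at the point $(e^{-L_Y(y|x)},e^{-L_C(y|x)})$.

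**(A3)** There are a point $x_0$ and a unit vector $\mathbf e$ such that $x_0+z\mathbf e\in E$ and $(a-b)(x_0+z\mathbf e)/z\ge1/M$ whenever $0<|z|\le1/M$.

**(A4)** $\max\{a,\ b+\theta(0)(b-a)\}\le\kappa$ on $E$.

Condition (A3) quantifies the crossing. The maximum in (A4) is the rate of exponential decay of the tail of the uncensored observations. We put

$$\eta=n^{-1/(2+d/\alpha+\kappa/\tau)},\qquad s=\tau^{-1}\log(1/\eta),\qquad h=1/\lceil\eta^{-1/\alpha}\rceil,$$

and compute the estimators with $\Theta=\Theta_m$.

**Theorem 3.** *Let $v_n=\eta(\log n)^{7+4/\alpha}$ if $m=\infty$. If $m<\infty$, let $v_n=\eta^{\mu_m}(\log n)^3$, where*

$$\mu_m=\min\left\{\frac{\alpha m^2}{(m+2)(\alpha m+2)},\ \frac{m}{\tau M^3}\right\}.$$

*There is a constant $c$ such that, for $n$ large enough and every model in $\mathcal P_m(M)$, with probability at least $1-1/n$,*

$$\|\widehat\theta-\theta\|+\sup_{(0,1]^2}|R_{\widehat\theta}-R_\theta|+\sup_{x\in E}|\widehat a(x)-a(x)|+\sup_{x\in E,\ y\ge s}\left|\frac{\widehat L_Y(y|x)}{L_Y(y|x)}-1\right|\le c\,v_n.$$

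The conditional extreme-value index is thus estimated uniformly at rate $v_n$. So are all conditional quantiles beyond $s$, in relative error on the working scale. This includes the region $a<b$, where the proportion of uncensored extremes tends to zero. Note also that $\mu_m\to1$ as $m\to\infty$.

The sequence $\eta$ has the form of the rate obtained in [18] for the Fréchet domain under independent censoring, with second-order parameter $-\tau/\kappa$. Up to a logarithm, it cannot be improved even when the copula and the censoring distribution are known.

**Theorem 4.** *Consider a model in $\mathcal P_m(M)$ with a Clayton copula, whose parameter is the constant function $\theta$ in (A2). Assume that $a<b$ and $b+\theta(b-a)=\kappa$ at some point $x_1$. Let $\mathcal P_0$ be the set of models in $\mathcal P_m(2M)$ which differ from it only through $L_Y$. Then*

$$\liminf_{n\to\infty}\ \inf_{\check a}\ \sup_{\mathcal P_0}\ \mathbb P\left(|\check a-a(x_1)|\ge\frac{\eta}{4s}\right)\ge\frac12,$$

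*where the infimum is over all estimators.*

Such models exist when $M$ and $M'$ are large enough, see Section 5.2. For $m=\infty$, ignorance of the copula therefore costs at most a power of $\log n$. We do not claim that $\mu_m$ is optimal for finite $m$, and our tuning parameters depend on the constants of the class.

## 5 Examples

### 5.1 The roles of crossing and smoothness

Let $a,b$ be positive and continuously differentiable on $E$, and write $U=e^{a(x)s}$, $V=e^{b(x)s}$. Our first model has the Clayton copula with parameter 1 and the Burr margins

$$e^{-L_Y}=(1+U)^{-1},\qquad e^{-L_C}=(1+V)^{-1}.$$

The second is obtained from the copula-graphic formula of [16]. It has the Clayton copula with parameter 2 and the margins

$$e^{-\widetilde L_Y}=\Big((1+U)^2+\frac{2a}{a+b}UV\Big)^{-1/2},\qquad e^{-\widetilde L_C}=\Big((1+V)^2+\frac{2b}{a+b}UV\Big)^{-1/2}.$$

**Proposition 1.** *These models are equivalent and satisfy (M1) and (D), with $\widetilde a=a\vee\frac{a+b}2$. The first satisfies (M2). In the second, $s^{-1}\nabla_x\widetilde L_Y$ and $s^{-1}\nabla_x\widetilde L_C$ are bounded for $s\ge1$, and (M2) holds if $a<b$ on $E$.*

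Taking $a<b$ shows that, without a crossing, neither the copula nor $\gamma_Y$ need be identifiable, even within the Clayton family. Taking functions $a,b$ that satisfy (C) shows that convergence cannot be weakened to boundedness in (M2).

### 5.2 Models satisfying the second-order conditions

The Burr margins $(1+e^{ka(x)y})^{-1/k}$ and $(1+e^{kb(x)y})^{-1/k}$, with $a,b$ as above, satisfy (A1) for $M$ large if $\tau\le k\min_E(a\wedge b)$.

For a Clayton copula, $\partial_jK/\partial_jR=(1-R^\theta)^{-1-1/\theta}$. Thus (A2) holds for $M,M'$ large if $\tau\le\theta\min_E(a\vee b)$. A model as in Theorem 4 is obtained by taking $k$ and $\theta$ large, $b=\kappa/2$, and $a$ affine with range $[b-b/\theta,\,b+b/\theta]$.

For every $\theta\in\Theta_m$, the extreme-value copula (3) built from $R=R_\theta$ satisfies (A2), for a possibly larger $M$, if $\tau\le\min_E(a\wedge b)$. To see this, evaluate $R$ and its derivatives at $(u',v')=(-\log(1-u),-\log(1-v))$, and let $q=\pi(\log(v'/u'))$. Then $\partial_1K(u,v)=1-e^{R-v'}(1-\partial_1R)$, so

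$$0\le\partial_1K(u,v)-\partial_1R\le v'-R=v'\big(1-e^{-\Lambda_C(q;\theta)}\big)\le Mqv'.$$

On the other hand, $(u'+v')\,\partial_1R\ge R(1,1)\,qv'$. The relative error is therefore $O(u+v)$. Replacing $(u',v')$ by $(u,v)$ adds an error of the same order, because $\log\partial_1R$ is a Lipschitz function of $\log(v/u)$ by (4). The derivative $\partial_2K$ is treated symmetrically.

## 6 Proofs

We begin with two lemmas. Write $r(s|x)=L_Y(s|x)-L_C(s|x)$.

**Lemma 1.** *Assume (M1) and (D). Let $s\to\infty$ and $x\to x_0$ along a sequence for which $r(s|x)\to r\in\mathbb R$. Then $L_T(s|x)-L_C(s|x)\to\Phi(r)$. If moreover $a(x_0)=b(x_0)$ and $\Phi$ is differentiable at $r$, then*

$$\mathbb P(\delta=1\mid T>s,X=x)\to\Phi'(r).$$

**Proof.** Copulas are 1-Lipschitz in each argument, so the convergence in (D) is locally uniform. This gives the first assertion.

Put $a_0=a(x_0)=b(x_0)$. By (M1) and (D), the survival function of $(Y-s,C-s)$ given $T>s$ and $X=x$ converges on $[0,\infty)^2$ to

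$$(y,y')\mapsto\exp\big(-a_0y'-\Phi(r+a_0(y-y'))+\Phi(r)\big).$$

By (2), this is the survival function of a proper random pair $(Z,Z')$. For $\varepsilon>0$,

$$\mathbb P(Z<Z')\ge\sum_{k\ge1}\mathbb P\big((k-1)\varepsilon<Z\le k\varepsilon<Z'\big)=\frac{e^{\Phi(r)-\Phi(r-a_0\varepsilon)}-1}{e^{a_0\varepsilon}-1},$$

and in the same way

$$\mathbb P(Z'<Z)\ge\frac{e^{a_0\varepsilon+\Phi(r)-\Phi(r+a_0\varepsilon)}-1}{e^{a_0\varepsilon}-1}.$$

As $\varepsilon\to0$, these bounds tend to $\Phi'(r)$ and $1-\Phi'(r)$. Hence $\mathbb P(Z<Z')=\Phi'(r)$ and $\mathbb P(Z=Z')=0$. The portmanteau theorem concludes the proof. ∎

The second lemma is a version of the uniqueness theorem of Zheng and Klein [22].

**Lemma 2.** *Assume that two equivalent models have the same copula $K$, and that $\partial_1K(u,\cdot)$ and $\partial_2K(\cdot,v)$ are strictly increasing for all $u,v\in(0,1)$. Then they have the same margins.*

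**Proof.** Fix $x$, and let $(u,v)$ and $(\widetilde u,\widetilde v)$ be the two pairs of survival functions. We have $K(u,v)=K(\widetilde u,\widetilde v)$, and $K$ is strictly increasing in each argument. It is thus enough to show that $u=\widetilde u$.

Otherwise, exchanging the models if necessary, let $(s_1,s_2)$ be a maximal interval on which $u>\widetilde u$. On it $v<\widetilde v$, and $u=\widetilde u$ at both ends, which may be infinite. For $w\in(u(s_2),u(s_1))$ we have $\widetilde u^{-1}(w)<u^{-1}(w)$, whence $\widetilde v(\widetilde u^{-1}(w))>v(u^{-1}(w))$. By (1),

$$\mathbb P(\delta=1,\ s_1<T<s_2\mid X=x)=\int_{u(s_2)}^{u(s_1)}\partial_1K\big(w,v(u^{-1}(w))\big)\,dw.$$

The corresponding integral is strictly larger in the second model, a contradiction. ∎

**Proof of Theorem 1.** Choose a vector $\mathbf e$ with $\mathbf e\cdot\nabla(a-b)(x_0)=1$. By (M1), $r(s|\cdot)/s\to a-b$ uniformly. The intermediate value theorem provides points $x_s\to x_0$ such that $r(s|x_s)=0$ for large $s$. Set $x_s(z)=x_s+z\mathbf e/s$. By (M2), for every real $z$,

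$$L_Y(s|x_s(z))-L_Y(s|x_s)\to z\,\mathbf e\cdot\nabla a(x_0),\tag{6}$$

and the analogous statements hold for $L_C$, $\widetilde L_Y$ and $\widetilde L_C$. In particular $r(s|x_s(z))\to z$. With $\beta=\mathbf e\cdot\nabla b(x_0)$, Lemma 1 gives

$$L_T(s|x_s(z))-L_T(s|x_s)\to\ell(z):=\beta z+\Phi(z)-\Phi(0).$$

By (2), $\ell$ has asymptotic slopes $\beta$ at $-\infty$ and $\beta+1$ at $+\infty$.

The function $L_T$ is the same in the second model. Pass to a sequence of values of $s$ along which $\widetilde r(s|x_s)\to r_0\in[-\infty,\infty]$. Since $\widetilde K_x(u\wedge v,u\wedge v)\le\widetilde K_x(u,v)\le u\wedge v$, condition (D) yields, for $s$ large and $x$ near $x_0$,

$$0\le L_T-\widetilde L_Y\vee\widetilde L_C\le1-\log\widetilde R(1,1).$$

If $r_0$ were infinite, the same margin would eventually attain this maximum at $x_s$ and at $x_s(z)$, for every fixed $z$. By (6), $\ell$ would differ from a linear function by a bounded amount. This is impossible, as its two asymptotic slopes differ.

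Thus $r_0$ is finite. Dividing $\widetilde r(s|x_s)$ by $s$ shows that $\widetilde a(x_0)=\widetilde b(x_0)$. Put $\lambda=\mathbf e\cdot\nabla(\widetilde a-\widetilde b)(x_0)$. Lemma 1, applied to the second model, gives

$$\ell(z)=\widetilde\beta z+\widetilde\Phi(r_0+\lambda z)-\widetilde\Phi(r_0).$$

The asymptotic slopes of the right-hand side differ by $|\lambda|$, so $|\lambda|=1$.

The second part of Lemma 1 now applies to both models, and shows that

$$\Phi'(z)=\widetilde\Phi'(r_0+\lambda z)\qquad\text{for almost every }z.$$

Average this identity over $[0,Z]$ and let $Z\to\infty$. By (2), the left-hand side tends to 1, whereas the right-hand side would tend to 0 if $\lambda=-1$. Hence $\lambda=1$, the second model satisfies (C), and $\Phi(z)-\widetilde\Phi(r_0+z)$ is constant. By homogeneity, this is the stated relation between $R$ and $\widetilde R$.

Finally, in a conditionally independent model satisfying (M1), $f_1/(f_0+f_1)$ converges uniformly to the continuous function $\widetilde a/(\widetilde a+\widetilde b)$. The limit of $\mathbb P(\delta=1\mid T>s,X=x_s(z))$ would then not depend on $z$. By Lemma 1, $\Phi$ would be affine, contradicting (2). ∎

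**Proof of Corollary 1.** In case 1, letting one argument tend to infinity in $\widetilde R(u,v)=R(c_1u,c_2v)$ gives $c_1=c_2=1$, so the copulas agree. Euler's identity and $R<u\wedge v$ give $\partial_1R<1$ and $\partial_2R<1$. Also, $\partial_1R$ is nondecreasing in its second argument. In the notation of Section 5.2, $\partial_1K=1-e^{R-v'}(1-\partial_1R)$ is therefore strictly increasing in $v$. The same reasoning applies to $\partial_2K$, and Lemma 2 gives the result.

In case 2, $\log(\Phi'(r)/(1-\Phi'(r)))=\theta r$. A translation of $r$ does not change the slope, so $\widetilde\theta=\theta$.

In case 3, let $\rho$ be the correlation, $\nu$ the number of degrees of freedom and $F_{\nu+1}$ the Student distribution function with $\nu+1$ degrees of freedom. By [14],

$$\partial_1R(u,v)=F_{\nu+1}\left(\sqrt{\frac{\nu+1}{1-\rho^2}}\,(\rho-w)\right),\qquad w=(u/v)^{1/\nu}.$$

The derivative of this function with respect to $\log u$ is proportional to $w(1-2\rho w+w^2)^{-1-\nu/2}$. Rescaling $u$ and $v$ multiplies this expression by a constant and replaces $w$ by $cw$. The behavior as $u\to0$ thus gives $\widetilde\nu=\nu$. Then $1-2\widetilde\rho w+w^2=1-2\rho cw+c^2w^2$ for all $w>0$, so $c=1$ and $\widetilde\rho=\rho$. Clayton and Student copulas have positive densities, so Lemma 2 completes cases 2 and 3.

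Finally, let $K(u,v)=\psi^{-1}(\psi(u)+\psi(v))$, with $\psi$ regularly varying at 0 with index $-\theta$. Its tail copula is the Clayton one, so $\theta$ is identified. By the monotone density theorem [3], $-\psi'$ is regularly varying with index $-\theta-1$. From (1), $f_1=\dot L_Y\,u\,\psi'(u)/\psi'(S)$. At every $x$, therefore,

$$-s^{-1}\log S\to a\vee b,\qquad -s^{-1}\log f_1\to(1+\theta)(a\vee b)-\theta a.$$

This determines $a$. In the same way, $f_0$ determines $b$. ∎

**Proof of Theorem 2.** Let $\overline N$ be the standard normal survival function and $\sigma=\sqrt{1-\rho^2}$. Define $y_1,y_2$ by $\overline N(y_1)=e^{-L_Y}$ and $\overline N(y_2)=e^{-L_C}$, so that $y_1\sim\sqrt{2as}$ and $y_2\sim\sqrt{2bs}$. Formula (1) reads

$$f_1=\dot L_Y\,\overline N(y_1)\,\overline N\Big(\frac{y_2-\rho y_1}{\sigma}\Big),\qquad f_0=\dot L_C\,\overline N(y_2)\,\overline N\Big(\frac{y_1-\rho y_2}{\sigma}\Big).$$

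Put $w=(\sqrt a-\rho\sqrt b)/\sigma$ and $w^*=(\sqrt b-\rho\sqrt a)/\sigma$. Then $w+w^*>0$ and $a+(w^*)^2=b+w^2$. The observable limits $k_j=\lim(-s^{-1}\log f_j)$ are

$$k_1=a+(w^*_+)^2,\qquad k_0=b+w_+^2.$$

Hence $k_1>k_0$ if and only if $w<0$, in which case $b=k_0$ and $w=-\sqrt{k_1-k_0}$. This holds for every correlation in $(-1,1)$. Consequently $\widetilde w=w$ and $\widetilde b=b$ wherever $w<0$.

Let $x_0$ be the point in the statement, and choose $\mathbf e$ such that $w(x_0+z\mathbf e)\sim z$ as $z\to0$. The function $\widetilde w$ is differentiable and agrees with $w$ for small $z<0$. Hence $\widetilde w(x_0+z\mathbf e)\sim z$ on both sides of 0. In addition, $\widetilde b(x_0)=b(x_0)$, and $\widetilde\rho>0$ because $\widetilde w(x_0)=0$.

For small $z>0$, the numbers $w,w^*,\widetilde w,\widetilde w^*$ are all positive. When Mills' ratio is applied to $f_1/f_0$, the Gaussian densities cancel exactly, and

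$$\lim_{s\to\infty}\frac{f_1}{f_0}=\frac{\sqrt a\,w}{\sqrt b\,w^*}\sim\frac{\rho}{\sqrt{1-\rho^2}}\,\frac{z}{\sqrt{b(x_0)}}\qquad\text{as }z\downarrow0.$$

The same formula holds with $\widetilde\rho$, so $\widetilde\rho=\rho$. Lemma 2 concludes the proof. ∎

From now on, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the parameters of the class, and $n$ is large. The next lemma collects standard facts from approximation theory.

**Lemma 3.** *Let $q_0$ be bounded away from $0$ and $1$. For small $\omega$, let $J_\omega$ be the set of points of $[0,1]$ at distance at least $\omega$ from $\{0,q_0,1\}$.*

1. *Assume that $f^{(k-1)}$ is Lipschitz on $[0,1]$ with constant $O(1)$. Then $\|f\|\lesssim\sup_{J_\omega}|f|+\omega^k$. If $\|f\|\lesssim\zeta\le1$, then $\|f^{(j)}\|\lesssim\zeta^{1-j/k}$ for $j<k$.*
2. *Assume that $f$ is holomorphic and $O(1)$ on a fixed complex neighborhood of $[0,1]$. Then $\|f'\|+\|f''\|\lesssim(\|f\|+1/n)(\log n)^4$. If $\omega=(\log n)^{-2}$, then $\|f\|\lesssim\sup_{J_\omega}|f|+1/n$.*

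**Proof.** If $q\notin J_\omega$, then for a suitable sign the points $q\pm2j\omega$, $1\le j\le k$, belong to $J_\omega$. The corresponding $k$th finite difference of $f$ is $O(\omega^k)$, which gives the first bound. The second is the Landau–Kolmogorov inequality on an interval [9].

In the holomorphic case, Bernstein's theorem [9] provides a polynomial $P$ of degree $N\lesssim\log n$ which approximates $f$ and its first two derivatives to within $1/n$ on $[0,1]$. Markov's inequality gives $\|P'\|\le2N^2\|P\|$, and may be applied twice. Since $J_\omega$ has measure at least $1-4\omega$, the Remez inequality gives $\|P\|\le e^{O(N\sqrt\omega)}\sup_{J_\omega}|P|$. See [5] for both inequalities. The two bounds follow. ∎

**Proof of Theorem 3.** Put $\zeta=\eta\log n$ and define

$$q(x)=\pi\big((a-b)(x)\,s+(A-B)(x)\big),\qquad S^*(x)=R_\theta\big(e^{-a(x)s-A(x)},e^{-b(x)s-B(x)}\big).$$

Let $\xi(x)=(a(x),b(x),q(x))$.

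*Step 1: the true parameters fit the data.* Let $x,x'$ belong to the same cube $I$, and let $z\in[0,1]$. By (A1),

$$L_Y(s+z|x')=a(x)(s+z)+A(x)+O(\zeta),$$

and similarly for $L_C$. By (4), the logarithms of $R_\theta$, $u\,\partial_1R_\theta$ and $v\,\partial_2R_\theta$ are Lipschitz in $(\log u,\log v)$. Formula (1) and (A2) therefore give

$$f_j(s+z|x')=S^*(x)\,G_j'(z;\xi(x),\theta)\,(1+O(\zeta)).$$

Integrating $f_0+f_1$ over $(s,\infty)$ and using (A2) shows that $S/R_\theta=1+O(\eta)$ at level $s$. Hence $S(s|x')=S^*(x)(1+O(\zeta))$.

Since $\theta$ is Lipschitz, $\Lambda_Y(q;\theta)=\theta(0)^{-1}\log(1/q)+O(1)$. By (4), $\pi(r)\asymp1\wedge e^{\theta(0)r}$. Together with $S^*\asymp e^{-(a\vee b)s}$ and (A4), this gives $S^*q\gtrsim e^{-\kappa s}$. Also $G_1(1;\xi,\theta)\asymp q$. The expected number of uncensored observations in $I\times(s,s+1]$ is thus at least of order $nh^de^{-\kappa s}\asymp\eta^{-2}$.

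Apply Bernstein's inequality to this count, to the number of exceedances in $I$ and to the number of observations in $I$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality, conditionally on the relevant count, to $\widehat G_{0,I}$ and to $\widehat G_{1,I}/\widehat G_{1,I}(1)$. Outside an event of probability $O(n^{-3})$, the relative errors of the counts and the uniform errors of these two functions are $O(\eta\sqrt{\log n})$. There are at most $n$ cubes. So, with probability at least $1-1/n$, for all $I$ and all $x\in I$,

$$\Delta_I(\xi(x),\theta)\lesssim\zeta,\qquad \widehat G_{1,I}(1)\asymp q(x),\qquad|\log(\widehat S_I/S^*(x))|\lesssim\zeta.\tag{7}$$

We work on this event.

*Step 2: local inversion.* Fix $x\in I$, drop it from the notation, and put hats on quantities computed from $(\widehat\xi_I,\widehat\theta)$. By (7) and the definition of the estimators, the functions

$$D_0=G_0(\cdot\,;\widehat\xi,\widehat\theta)-G_0(\cdot\,;\xi,\theta),\qquad D_1=\frac{G_1(\cdot\,;\widehat\xi,\widehat\theta)-G_1(\cdot\,;\xi,\theta)}{q}$$

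are $O(\zeta)$ on $[0,1]$. In particular $\widehat q\asymp q$.

Note that $Q(z)/q=\exp\int_0^z(a-b)\theta(Q)(1-Q)$. If $m<\infty$, this identity and the differential equation for $Q$ show that $D_j^{(m+1)}$ is Lipschitz with constant $O(1)$. If $m=\infty$, Cauchy's existence theorem for holomorphic differential equations shows that $D_j$ is holomorphic and $O(1)$ on a fixed neighborhood of $[0,1]$. Lemma 3 gives $|D_j'(0)|+|D_j''(0)|\lesssim\zeta'$, where

$$\zeta'=\zeta^{m/(m+2)}\ \text{ if }m<\infty,\qquad\zeta'=\zeta(\log n)^4\ \text{ if }m=\infty.$$

Write $\lambda_j$ for $\lambda_j(0)$, and $\lambda=\lambda_0+\lambda_1$. Direct differentiation gives

$$G_j'(0)=\lambda_j,\qquad G_1''(0)=\lambda_1(g-\lambda),\qquad G_0''(0)=\lambda_0(g-\lambda)-bg.$$

Hence

$$|\widehat\lambda_1/\lambda_1-1|+|\widehat\lambda_0-\lambda_0|+|\widehat g-g|+|\widehat b\,\widehat g-bg|\lesssim\zeta'.\tag{8}$$

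It follows that $|g|\,|\widehat b-b|\lesssim\zeta'$. Using $1-q=\lambda_0/b$ and then $\lambda_1=aq$, we deduce

$$|g|\,|\widehat q-q|\lesssim\zeta',\qquad q\,|g|\,|\widehat a-a|\lesssim\zeta'.\tag{9}$$

Since $\widehat\theta$ is Lipschitz, (5), (8) and the first bound in (9) yield

$$\widehat a-a=g\left(\frac1{\widehat\theta(q)}-\frac1{\theta(q)}\right)+O(\zeta').\tag{10}$$

Combining this with the second bound in (9), we obtain, at every $x$,

$$q\,g^2\,|\widehat\theta(q)-\theta(q)|\lesssim\zeta'.\tag{11}$$

*Step 3: use of the crossing.* On the segment in (A3), the function $q(\cdot)$ is continuous. At the two ends, the argument of $\pi$ lies beyond $\pm(s/M^2-2M)$. By (4), $\log(\pi/(1-\pi))$ has slope at least $1/M$. The values of $q(\cdot)$ on the segment therefore cover $[0,1]$, except for two end intervals of length $O(\eta^{1/(\tau M^3)})$. Moreover, $q_0=q(x_0)$ is bounded away from 0 and 1, because $a(x_0)=b(x_0)$.

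At $x=x_0+z\mathbf e$, conditions (A1) and (A3) give

$$|q-q_0|\lesssim s|a-b|+|z|^\alpha\lesssim s|a-b|+|a-b|^\alpha.$$

Thus $|a-b|\gtrsim|q-q_0|^{1/\alpha}/s$, and

$$q\,g^2\gtrsim s^{-2}\,q(1-q)^2\,|q-q_0|^{2/\alpha}.$$

At most one of $q$, $1-q$ and $|q-q_0|$ can be small. If $\omega$ is small and exceeds a large multiple of $\eta^{1/(\tau M^3)}$, then (11) gives

$$\sup_{J_\omega}|\widehat\theta-\theta|\lesssim\zeta's^2\omega^{-2/\alpha}.$$

If $m=\infty$, take $\omega=(\log n)^{-2}$. Lemma 3 gives $\|\widehat\theta-\theta\|\lesssim v_n$.

If $m<\infty$, take for $\omega$ a large multiple of $\eta^{\mu_m/m}$. The definition of $\mu_m$ ensures that this choice is admissible and that $\eta^{m/(m+2)}\omega^{-2/\alpha}\lesssim\omega^m$. Lemma 3 gives

$$\|\widehat\theta-\theta\|\lesssim\zeta's^2\omega^{-2/\alpha}+\omega^m\lesssim v_n.$$

*Step 4: conclusion.* Since $\zeta'\lesssim v_n$, equation (10) shows that $|\widehat a-a|\lesssim v_n$ on $E$. From (8) and $\lambda_1=aq$, we get $|\log(\widehat q/q)|\lesssim v_n$. As $\log(1/q)\lesssim s$,

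$$|\Lambda_Y(\widehat q;\widehat\theta)-\Lambda_Y(q;\theta)|\lesssim s\,v_n.$$

By the definition of $R_\theta$, $as+A=-\log S^*-\Lambda_Y(q;\theta)$. With (A1) and (7), this gives $|\widehat L_Y(y|x)-L_Y(y|x)|\lesssim y\,v_n$ for $y\ge s$, while $L_Y(y|x)\gtrsim y$.

Finally, put $\varepsilon=M\|\widehat\theta-\theta\|$. Replacing $\theta$ by $\widehat\theta$ changes $\Lambda_Y$ and $\Lambda_C$ by a relative amount of at most $\varepsilon$. A point of $(0,1]^2$ at which $R_\theta=R$ has the form $R\cdot(e^{\Lambda_Y},e^{\Lambda_C})$, with $\Lambda_Y,\Lambda_C\le\log(1/R)$. By monotonicity and homogeneity, $R^{1+\varepsilon}\le R_{\widehat\theta}\le R^{1-\varepsilon}$ at this point. Hence $|R_{\widehat\theta}-R_\theta|\lesssim\varepsilon\lesssim v_n$. ∎

**Proof of Theorem 4.** We perturb the tail beyond the threshold, as in Hall and Welsh [11]. Let $\chi$ be continuously differentiable, with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$ and $\chi'=1$ on $[1,\infty)$. For $t\in[0,1]$, put

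$$L_Y^{(t)}(y|x)=L_Y(y|x)+t\,\varphi(x)\,\chi(y-s),\qquad\varphi(x)=\frac{(\eta^{1/\alpha}-|x-x_1|)_+^\alpha}{2s}.$$

For $t=1$, the function $a$ becomes $a+\varphi$, and $A$ becomes $A-(s+c_\chi)\varphi$ for a constant $c_\chi\in[0,1]$. The hazard remainder in (A1) increases by at most $\varphi\,\mathbb I_{\{y\le s+1\}}$. Thus (A1) holds with $2M$ for large $n$. Condition (A2) is preserved, because increasing $L_Y$ brings $(1-R^\theta)^{-1-1/\theta}$ closer to 1. Condition (A3) holds with $2M$, because $\varphi\to0$ uniformly and $\varphi$ vanishes on a fixed neighborhood of $x_0$. Condition (A4) is preserved, because $a+\varphi<b$ on the support of $\varphi$. The models with $t=0$ and $t=1$ therefore belong to $\mathcal P_0$.

We now bound the Fisher information along this path, omitting the superscript $(t)$. By (1),

$$f_1=\dot L_Y\,e^{\theta L_Y}S^{1+\theta},\qquad f_0=\dot L_C\,e^{\theta L_C}S^{1+\theta}.$$

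Let $W=(Se^{L_Y})^\theta\le1$. Then $\partial\log S/\partial L_Y=-W$, and for $y\ge s$ we have $f_1\lesssim WS$ and $f_0\lesssim S$. The scores vanish for $y\le s$. For $y>s$,

$$|\partial_t\log f_1|\lesssim\varphi\,(1+y-s),\qquad|\partial_t\log f_0|\lesssim\varphi\,W\,(y-s).$$

On the support of $\varphi$, we also have $WS\le e^{\theta L_Y-(1+\theta)L_C}\lesssim e^{-(\kappa-O(\eta))y}$. Uniformly in $t$, the information in the whole sample is thus at most of order

$$n\int_E\varphi^2(x)\,dx\int_s^\infty(1+y-s)^2e^{-(\kappa-O(\eta))y}\,dy\ \lesssim\ \frac{n\,\eta^{2+d/\alpha+\kappa/\tau}}{s^2}=\frac1{s^2}.$$

The squared Hellinger distance between the laws of the sample for $t=0$ and $t=1$ is bounded by the supremum of this information. Their total variation distance therefore tends to zero. The corresponding values of $a(x_1)$ differ by $\eta/(2s)$, and Le Cam's two-point bound gives the result. ∎

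**Proof of Proposition 1.** For a Clayton copula, (1) gives $f_1=\theta^{-1}\partial_s(e^{\theta L_Y})\,S^{1+\theta}$. Substitution shows that, in both models,

$$S=(1+U+V)^{-1},\qquad f_1=aUS^2,\qquad f_0=bVS^2.$$

The models are therefore equivalent, and (D) holds for all Clayton copulas.

Each of the four marginal functions $L$ is a constant multiple of $\log\sum_kc_k(x)e^{m_k(x)s}$, a finite sum in which $c_k>0$ and $m_k$ are continuously differentiable. Up to that constant, $\dot L$ is the average of the $m_k$ with weights proportional to $c_ke^{m_ks}$. Since $ze^{-zs}\le1/s$ for $z\ge0$, this average converges uniformly to $\max_km_k$. This proves (M1) and the formula for $\widetilde a$.

Likewise, $s^{-1}\nabla_xL$ is the corresponding average of the $\nabla m_k$, up to $O(1/s)$, so it is bounded. It converges uniformly when one exponent strictly dominates the others on $E$. This is always the case in the first model, and it is the case in the second when $a<b$. ∎
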